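# THE COST OF MERIT FUNCTIONS: COUNTING MATRIX-VECTOR PRODUCTS FOR TRACES AND LOG-DETERMINANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merit functions for choosing a regularization parameter contain a spectral sum $n^{-1}\operatorname{tr} f(A^*A)$. We ask how many products with $A$ and $A^*$ an adaptive randomized algorithm needs to estimate it, in exact arithmetic and in the worst case over real $n\times n$ matrices of norm at most 1. For every continuous $f$ and every budget of $K\le cn/\log n$ products, we bound the optimal mean error from both sides. The bounds differ by a constant factor in the budget and a factor $O(1+\log K)$ in the error. For the log-determinant in generalized maximum likelihood, with parameter $t\le1$ and small absolute error $\epsilon$, the worst case over all dimensions is $\Theta(t^{-1/4}\epsilon^{-1}+t^{-1/2}\log\epsilon^{-1})$ products. The exact order is also found for the normalized traces in all $(r,s)$-generalized cross validation merit functions. The main tool is a bound on the Fisher information that adaptive products carry about a cluster of eigenvalues. It remains valid until half of the matrix has been read.

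**Key words.** regularization, generalized cross validation, generalized maximum likelihood, trace estimation, log-determinant, matrix-vector complexity, lower bounds

**AMS subject classifications.** primary 65F22; secondary 65F40, 68Q17

## 1. Introduction

Tikhonov regularization of an ill-conditioned system $Ax\approx y$ depends on a parameter $t>0$. When the noise level is unknown, one usually selects $t$ by minimizing a merit function. For $A\in\mathbb R^{n\times n}$, generalized maximum likelihood (GML) uses

$$f_{00}(t)=\log y^*(AA^*+tI)^{-1}y+\frac1n\log\det(A^*A+tI). \tag{1}$$

NEUMAIER [16] embeds GML and generalized cross validation (GCV) in a family $f_{rs}$ with $r,s\ge0$. For $r+s>0$ the determinant gives way to the trace

$$\operatorname{tr}P_t^r(I-P_t)^s,\qquad P_t=A(A^*A+tI)^{-1}A^*. \tag{2}$$

Section 11 of [16] leaves open whether the members with $r+s>1$, or with nonintegral exponents, can be evaluated efficiently for sparse matrices.

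In the largest applications no factorization is available, and one can only multiply vectors by $A$ and $A^*$. The question then arises even for GCV and GML. It led GIRARD [7] and HUTCHINSON [11] to randomized trace estimation. In its modern forms (HAN et al. [9], UBARU et al. [18], and the multilevel version of HALLMAN & TROESTER [8]), one approximates $f$ by a polynomial $q$ and averages $z^*q(A^*A)z$ over random vectors $z$. The cost is the degree multiplied by the number of samples. *Could a better algorithm share the work between the samples, so that the two costs add?*

The general lower bounds known to me treat the two costs separately. Lower bounds for the trace itself, such as those of MEYER et al. [15], concern the number of samples. Bounds of the order of the degree were proved by CHEWI et al. [3] for the trace of the inverse, and by DEREZIŃSKI, EPPERLY & MEYER [4] for general $f$. These rest on a simulation by block Krylov methods (see also CHEN et al. [2]) and need high dimensions. For degree $d$ and relative approximation error $\alpha$, Theorem 2.4 of [4] assumes $n\gtrsim d^6/\alpha^2$.

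We show that the two costs must multiply. Let $E_d$ be the error of best uniform approximation to a continuous $f$ on $[0,1]$ by polynomials of degree at most $d$. If $K\log n\le cn$, every algorithm that estimates $n^{-1}\operatorname{tr}f(A^*A)$ from $K$ products has, for some $A$ with $\|A\|\le1$, a mean error of at least a constant times

$$E_K+\max_{0\le d<K}E_d\sqrt{\frac{d+1}{nK}}. \tag{3}$$

The second term is the sampling error of $K/(d+1)$ probes of degree $d+1$. Multilevel sampling with $6K$ products attains (3) up to a factor $O(1+\log K)$.

For the merit functions we remove the logarithmic gap. Consider, for example, positive definite matrices $B$ of arbitrary dimension with spectrum in $[1,\kappa]$, $\kappa\ge2$. Estimating $n^{-1}\log\det B$ within a small $\epsilon$, with probability $2/3$, takes

$$\Theta\Big(\frac{\kappa^{1/4}}{\epsilon}+\sqrt\kappa\,\log\frac1\epsilon\Big) \tag{4}$$

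products with $B$. The traces (2), divided by $n$, obey the same law with $\kappa=1+1/t$ when $r$ is an integer. Otherwise $\log\epsilon^{-1}$ is replaced by $\epsilon^{-1/(2r)}$.

Section 2 fixes the model and collects some tools. Section 3 gives the upper bound, which uses a known method.

Section 4 contains the main step. We hide a movable cluster of eigenvalues in a random unitary matrix and bound the information about its position. Section 5 derives the sampling term of (3) from this, and Section 6 proves the bias term by a separate construction.

Section 7 combines the two bounds, and Section 8 treats the merit functions.

## 2. Modeling the cost

An *algorithm with $K$ products* chooses $K\ge1$ vectors $v$ in succession and receives, at its choice, $Av$ or $A^*v$. Its choices and its output $\hat\tau$ are arbitrary measurable functions of the earlier answers and of an independent random seed. The seed and the answers form the *transcript*. The algorithm may depend on $n$ and $f$.

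We write $\langle\cdot\rangle$ for expectations, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive constants, absolute unless stated otherwise. For continuous $f:[0,1]\to\mathbb R$, put

$$\tau(A)=\frac1n\operatorname{tr}f(A^*A),\qquad e_n(K)=\inf_{\text{algorithms}}\ \sup_{A\in\mathbb R^{n\times n},\ \|A\|\le1}\langle|\hat\tau-\tau(A)|\rangle .$$

An algorithm is *$\epsilon$-accurate* if, for each such $A$, it has $|\hat\tau-\tau(A)|\le\epsilon$ with probability at least $2/3$.

We associate with $f$ the even periodic function

$$F(\theta)=f(\sin^2(\theta/2))\sim\sum_{j\ge0}c_j\cos j\theta ,$$

with modulus of continuity $\omega$. Then $E_d$ is also the error of best trigonometric approximation to $F$. Parseval's identity gives $\sum_{j>d}c_j^2\le2E_d^2$, hence

$$D^2:=\sum_{j\ge1}jc_j^2\le2\sum_{d\ge0}E_d^2. \tag{5}$$

Our hard matrices will be complex. Put $N=\lfloor n/2\rfloor$. A matrix $\tilde A\in\mathbb C^{N\times N}$ acts on $\mathbb R^{2N}$, and gives a real $n\times n$ matrix $A$ after a zero row and column are appended if $n$ is odd. A product with $A$ or $A^*$ is one product with $\tilde A$ or $\tilde A^*$, and

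$$\tau(A)=\frac2n\operatorname{tr}f(\tilde A^*\tilde A)+\text{const}. \tag{6}$$

We use the following standard testing argument.

**LEMMA 2.1.** *Consider two random matrices of norm at most 1. Suppose the means of $\tau$ differ by at least $\Delta>0$, and both standard deviations are at most $\Delta/20$. An algorithm whose two transcript distributions have total variation distance at most $1/10$ is not $\Delta/4$-accurate.*

*Proof.* Otherwise, by Chebyshev's inequality, $\hat\tau$ is at distance less than $\Delta/2$ from the respective mean with probability at least $2/3-1/25$. These two events are disjoint. The total variation distance is therefore at least $2(2/3-1/25)-1>1/10$. □

We also need classical facts about Schur polynomials (MACDONALD [14], Chapter I). For a partition $\mu$, let $s_\mu(X)$ be the Schur polynomial in the eigenvalues of $X$. It vanishes when $\mu$ has more than $\operatorname{rank}X$ parts. Cauchy's identity gives

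$$\det(I-X)^{-\nu}=\sum_\mu s_\mu(I_\nu)s_\mu(X)\qquad(\|X\|<1,\ \nu=1,2,\dots). \tag{7}$$

The $s_\mu$ with at most $M$ parts are irreducible characters of the unitary group $U(M)$. For Haar distributed $W\in U(M)$, Schur orthogonality and Schur's lemma therefore give

$$\langle s_\mu(XW)\overline{s_{\mu'}(XW)}\rangle=\delta_{\mu\mu'}\frac{s_\mu(X^*X)}{s_\mu(I_M)},\qquad \langle s_\mu(XWYW^*)\rangle=\frac{s_\mu(X)s_\mu(Y)}{s_\mu(I_M)}. \tag{8}$$

## 3. Multilevel sampling

The following estimator is that of [8], with best approximations in place of Chebyshev approximations. Define

$$\gamma_K=\max_{0\le d<K}\sqrt{d+1}\,E_d,\qquad \Gamma_K=\sum_{1\le2^j\le K}2^{j/2}E_{2^j-1}\le(1+\log_2K)\gamma_K .$$

**PROPOSITION 3.1.** *For all $n$ and $K$,*

$$e_n(6K)\le E_K+3\Gamma_K/\sqrt{nK}. \tag{9}$$

*Proof.* Let $z$ have independent random signs as entries, and let $q$ be a polynomial of degree $d$. Then $z^*q(A^*A)z/n$ is unbiased for $n^{-1}\operatorname{tr}q(A^*A)$, with variance at most $2\|q\|_\infty^2/n$. It costs $d$ products, because $z^*(A^*A)^iz$ is the squared norm of the vector obtained from $z$ by $i$ alternating multiplications.

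Let $q_j$ be the best approximation of degree at most $2^j-1$, and put $b_j=2^{j/2}E_{2^j-1}$. The polynomial $q_0$ is constant, and $\|q_{j+1}-q_j\|_\infty\le2^{1-j/2}b_j$. For each $j$ with $2^j\le K$ and $b_j>0$, estimate the contribution of $q_{j+1}-q_j$ from $\lceil Kb_j/(2^j\Gamma_K)\rceil$ independent samples.

The total cost is at most $2K+\sum_j2^{j+1}\le6K$. The variance is at most $\sum_j8b_j\Gamma_K/(nK)=8\Gamma_K^2/(nK)$, and the bias is at most $E_K$. □

## 4. The information estimate

A hard matrix should have many eigenvalues in a short interval on which $f$ varies. It should also have many eigenvalues everywhere else, so that this interval is expensive to isolate.

Both properties are supplied by the unitary matrices $U\in U(N)$ with density

$$p_a(U)=(1-|a|^2)^{\nu^2}\,|\det(I-aU)|^{-2\nu} \tag{10}$$

relative to Haar measure. Here $a$ lies in the open unit disk and $1\le\nu\le N$ is an integer. We shall see in Section 5 that on average $N-\nu$ eigenvalues are spread uniformly, while $\nu$ form a cluster of width about $1-|a|$ near $\bar a$.

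The calculation rests on an integral of a type studied by FYODOROV & KHORUZHENKO [6].

**LEMMA 4.1.** *Let $\Theta\in\mathbb C^{M\times M}$ with $\|\Theta\|<1$, and let $\nu\le M$. Let $W\in U(M)$ be Haar distributed, and let $Z$ be a uniformly distributed $M\times\nu$ matrix with orthonormal columns. Then*

$$\langle|\det(I-\Theta W)|^{-2\nu}\rangle=\langle\det(Z^*(I-\Theta^*\Theta)Z)^{-\nu}\rangle . \tag{11}$$

*Proof.* Expand both sides by (7); the series converge uniformly. On the left, apply the first formula of (8). On the right, apply the second, with $Y$ an orthogonal projector of rank $\nu$. Both sides become

$$\sum_\mu s_\mu(I_\nu)^2s_\mu(\Theta^*\Theta)/s_\mu(I_M),$$

summed over the partitions with at most $\nu$ parts. □

The case $\Theta=aI$ shows that (10) is a probability density.

**THEOREM 4.2.** *Let $K+\nu\le N$, and consider any algorithm with $K$ products with $U$ or $U^*$. Its transcript distributions under $p_a$ and $p_{a'}$ have total variation distance at most*

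$$\sqrt{\nu K}\int\frac{|d\zeta|}{\sqrt{1-|\zeta|^2}}, \tag{12}$$

*where the integral is taken along any piecewise smooth path from $a$ to $a'$ in the open unit disk.*

*Proof.* (i) *The unexplored part.* At each stage the algorithm knows $U$ on a subspace $\mathcal V$, and hence knows $U^*$ on $U\mathcal V$. We may assume that each query to $U$ is a unit vector orthogonal to $\mathcal V$, and each query to $U^*$ a unit vector orthogonal to $U\mathcal V$. Indeed, known components can be removed, and a redundant query can be replaced by a new one.

Suppose first that $U$ is Haar distributed. Given the transcript, $U$ is then uniformly distributed among the unitary extensions of its restriction to $\mathcal V$. This follows by induction, since conditioning a Haar matrix on one row or column leaves a Haar matrix between the orthogonal complements. (Compare Theorem 3.1 of [4], and BRAVERMAN et al. [1] for Wishart matrices.) After $K$ products we thus have

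$$U=T+YWX^*,\qquad T^*T+XX^*=TT^*+YY^*=I. \tag{13}$$

Here $T$ equals $U$ on $\mathcal V$ and vanishes on $\mathcal V^\perp$. The $M=N-K$ columns of $X$ and $Y$ are orthonormal bases of $\mathcal V^\perp$ and $(U\mathcal V)^\perp$, determined by the transcript. The matrix $W\in U(M)$ is conditionally Haar distributed.

(ii) *The likelihood.* Put $R=(I-aT)^{-1}$ and $\Theta=aX^*RY$. Then

$$\det(I-aU)=\det(I-aT)\det(I-\Theta W).$$

For $\xi\in\mathbb C^M$, the vector $v=RY\xi$ satisfies $v=Y\xi+aTv$, and the two summands are orthogonal. By (13),

$$\|v\|^2=\|\xi\|^2+|a|^2\|Tv\|^2=\|\xi\|^2+|a|^2\|v\|^2-\|\Theta\xi\|^2 .$$

Therefore

$$(RY)^*RY\succeq I,\qquad I-\Theta^*\Theta=(1-|a|^2)(RY)^*RY. \tag{14}$$

In particular $\|\Theta\|<1$. (The identity in (14) is familiar for characteristic functions of contractions; see SZ.-NAGY & FOIAS [17].)

The density of the transcript under $p_a$, relative to its distribution under Haar measure, is the conditional Haar mean of $p_a(U)$. Since $\nu\le M$, we can evaluate it by (11) and (14). The powers of $1-|a|^2$ cancel, and the density is the average over $Z$ of

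$$\ell_a=|\det(I-aT)|^{-2\nu}\det(Z^*R^*RZ)^{-\nu}. \tag{15}$$

Now $Z$ denotes a uniformly distributed $N\times\nu$ matrix with orthonormal columns in the range of $Y$.

We adjoin $Z$ to the transcript. Then $\ell_a$ is, for every $a$, a probability density relative to a measure that does not depend on $a$. Its marginal is the transcript distribution under $p_a$, so it suffices to prove (12) for the enlarged distributions. We denote their expectations by $\langle\cdot\rangle_a$.

(iii) *Two derivatives.* Let $\partial,\bar\partial$ be the Wirtinger derivatives with respect to $a$. Put $H=RT$ and $G=RZ$, and let $\Pi=G(G^*G)^{-1}G^*$, an orthogonal projector of rank $\nu$. The matrix $G$ is holomorphic in $a$, with $\partial G=HG$. Hence

$$\partial\log\det G^*G=\operatorname{tr}\Pi H,\qquad \bar\partial\partial\log\det G^*G=\|(I-\Pi)H\Pi\|_F^2 .$$

Moreover, $\partial\log|\det(I-aT)|^2=-\operatorname{tr}H$ is holomorphic. Thus

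$$\partial\log\ell_a=\nu\operatorname{tr}(I-\Pi)H,\qquad \bar\partial\partial\log\ell_a=-\nu\|(I-\Pi)H\Pi\|_F^2 .$$

We may differentiate $\int\ell_a=1$ under the integral, because $\|T\|\le1$ and $G^*G\succeq I$. Applying $\partial$ and $\bar\partial\partial$ gives

$$\langle\operatorname{tr}(I-\Pi)H\rangle_a=0, \tag{16}$$

$$J(a):=\langle|\partial\log\ell_a|^2\rangle_a=\nu\langle\|(I-\Pi)H\Pi\|_F^2\rangle_a\le\nu\langle\|(I-\Pi)H\|_F^2\rangle_a . \tag{17}$$

(iv) *The first derivative controls the second.* By (13), $RR^*=HH^*+RY(RY)^*$. Inserting $R=I+aH$ on the left gives

$$(1-|a|^2)HH^*=I+aH+\bar aH^*-RY(RY)^*.$$

Multiply by $I-\Pi$, and take traces and expectations. The terms linear in $H$ vanish by (16), leaving

$$(1-|a|^2)\langle\|(I-\Pi)H\|_F^2\rangle_a=N-\nu-\langle\|(I-\Pi)RY\|_F^2\rangle_a . \tag{18}$$

By (14), all $M$ singular values of $RY$ are at least 1. Since $\Pi RY$ has rank at most $\nu$, the Eckart–Young theorem gives $\|(I-\Pi)RY\|_F^2\ge M-\nu$. The right side of (18) is therefore at most $N-M=K$. With (17), this bounds the Fisher information:

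$$J(a)\le\frac{\nu K}{1-|a|^2}. \tag{19}$$

Along a path $\zeta(s)$, we have $\frac12\int|d\ell_{\zeta(s)}/ds|\le|\zeta'(s)|\sqrt{J(\zeta(s))}$ by the Cauchy–Schwarz inequality. Integration gives (12). □

For comparison, the same differentiation applied to (10) shows that the whole matrix carries the information $\nu^2/(1-|a|^2)^2$. Take $\nu=K=N/2$. Then (19) says that an algorithm which reads half of the matrix, in directions of its own choosing, obtains at most the fraction $1-|a|^2$ of this information.

## 5. Moving the cluster

We now take $\tilde A=(I-U)/2$. Then $\|\tilde A\|\le1$, and a product with $\tilde A$ or $\tilde A^*$ is one product with $U$ or $U^*$. If $U$ has eigenvalues $e^{i\theta_k}$, then $\operatorname{tr}f(\tilde A^*\tilde A)=\sum_kF(\theta_k)$.

Let $u$ be the harmonic extension of $F$, which is continuous on the closed unit disk. Since $F$ is even, $u(\bar a)=u(a)$.

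**LEMMA 5.1.** *Under $p_a$, the sum $\sum_kF(\theta_k)$ has mean $(N-\nu)u(0)+\nu u(a)$ and variance at most $D^2$.*

*Proof.* By Weyl's integration formula, the eigenvalues $z_k$ have a density proportional to $|\det(z_k^{j-1}(1-az_k)^{-\nu})_{j,k}|^2$. They therefore form a determinantal process (see HOUGH et al. [10]). Its kernel is that of the orthogonal projector in $L^2(d\theta/2\pi)$ onto the functions $q(z)(1-az)^{-\nu}$ with $\deg q<N$.

In terms of the Hardy space $\mathcal H^2$, this space is $\mathcal H^2\ominus b\mathcal H^2$, where

$$b(z)=z^{N-\nu}\Big(\frac{z-\bar a}{1-az}\Big)^\nu .$$

Thus the kernel is $k(z,w)=(1-b(z)\overline{b(w)})/(1-z\bar w)$. On the unit circle,

$$k(z,z)=|b'(z)|=N-\nu+\nu\frac{1-|a|^2}{|1-az|^2},\qquad |k(z,w)|\le\frac2{|z-w|}.$$

The first formula gives the mean by Poisson's integral. By the second, with normalized arc length in both variables, the variance is

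$$\frac12\iint|F(z)-F(w)|^2|k(z,w)|^2\le2\iint\frac{|F(z)-F(w)|^2}{|z-w|^2}=\sum_jjc_j^2 .$$

The last equality follows by inserting the Fourier series. □

**THEOREM 5.2.** *Let $K\le n/8$ and $1/(nK)\le\delta\le1$. Suppose that $f$ is not constant and*

$$\omega(\delta)\sqrt{\frac n{K\delta}}\ge4800\,D. \tag{20}$$

*Then no algorithm with $K$ products is $\epsilon$-accurate for $\epsilon=\omega(\delta)/(480\sqrt{nK\delta})$.*

*Proof.* Take $\nu=\lfloor n/4\rfloor$, so that $n/8\le\nu\le n/4$ and $K+\nu\le N$. Choose two points of the circle, at angular distance at most $\delta$, where the values of $F$ differ by $\omega(\delta)$. Join them by two radial segments and an arc of radius $1-\delta$. Along this path the integral in (12) is at most $2\sqrt\delta+\sqrt\delta+2\sqrt\delta$.

We can therefore cut the path into at most $\lceil50\sqrt{\nu K\delta}\rceil\le26\sqrt{nK\delta}$ pieces, on each of which (12) is at most $1/10$. Take a piece whose end values of $u$ differ most, and shorten it slightly if it touches the circle. Its ends satisfy

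$$|u(a)-u(a')|\ge\frac{\omega(\delta)}{30\sqrt{nK\delta}}.$$

By (6) and Lemma 5.1, the means of $\tau$ under $p_a$ and $p_{a'}$ differ by at least $\Delta=\omega(\delta)/(120\sqrt{nK\delta})$. The standard deviations are at most $2D/n$, which is at most $\Delta/20$ by (20). Now apply Theorem 4.2 and Lemma 2.1. □

## 6. Deleting singular values

For the bias term in (3), we use the duality between best approximation and matching moments, as in LEPSKI et al. [12] and in [3, 4]. To make it work in dimensions of order $K\log n$, we match the moments of the singular values that are *removed* from a fixed list.

For a list $\Lambda$ of $N$ numbers in $[0,1]$, put $\tilde A_\Lambda=U\operatorname{Diag}(\Lambda)^{1/2}V$, with independent Haar distributed $U,V\in U(N)$.

**LEMMA 6.1.** *Let $\Lambda$ contain the numbers $x_0,\dots,x_{K+1}$, and let $\Lambda_k$ arise by replacing one copy of $x_k$ with zero. Let $g^+,g^-$ be probability vectors with $\sum_kg_k^+x_k^j=\sum_kg_k^-x_k^j$ for $0\le j\le K$. Then any algorithm with $K$ products has the same transcript distribution on $\tilde A_{\Lambda_k}$, whether $k$ is drawn from $g^+$ or from $g^-$.*

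*Proof.* Fix $X$ of rank at most $K$, and put $\phi=\operatorname{tr}X\tilde A_{\Lambda_k}$. We have $(\operatorname{tr}Y)^j=\sum_{|\mu|=j}n_\mu s_\mu(Y)$ with constants $n_\mu$. Hence (8) gives

$$\langle|\phi|^{2j}\rangle=\sum_{|\mu|=j}n_\mu^2\,\frac{s_\mu(X^*X)\,s_\mu(\Lambda_k)}{s_\mu(I_N)^2},$$

where only partitions with at most $K$ parts occur.

By the Jacobi–Trudi formula, each such $s_\mu$ is a $K\times K$ determinant whose entries are complete symmetric polynomials $h_i$. These satisfy $h_i(\Lambda_k)=h_i(\Lambda)-x_kh_{i-1}(\Lambda)$. So $\langle|\phi|^{2j}\rangle$ is a polynomial of degree at most $K$ in $x_k$, with coefficients independent of $k$. The moments $\langle\phi^i\bar\phi^j\rangle$ with $i\ne j$ vanish by phase invariance.

Thus the bounded variable $\phi$ has the same law in both mixtures. Their characteristic functions $\langle\exp(i\operatorname{Re}\operatorname{tr}X\tilde A)\rangle$ therefore agree whenever $\operatorname{rank}X\le K$.

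We show by induction on $K$ that any two matrix distributions with this property give the same transcript distribution. The case $K=0$ is trivial. Fix the seed, and let the first answer be $\tilde Av$; the case $\tilde A^*v$ is symmetric. The answer has the same law in both cases, by the agreement on the matrices $vz^*$.

If $\operatorname{rank}X\le K-1$, then $X+vz^*$ has rank at most $K$ for all $z$. By Fourier uniqueness in $z$, the two conditional characteristic functions given $\tilde Av$ agree at $X$ for almost every answer. By separability and continuity, for almost every answer they agree at all such $X$ simultaneously. The induction hypothesis now applies to the conditional distributions. □

**THEOREM 6.2.** *There is an absolute $c>0$ such that, for $n\ge2$ and $K\log n\le cn$,*

$$e_n(K)\ge E_K/10-2E_0/n^2. \tag{21}$$

*Moreover, for fixed $f$ and $K$ with $E_K>0$, no algorithm with $K$ products is $E_K/25$-accurate once $n$ is large enough.*

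*Proof.* We may assume $E_K>0$ and, after subtracting a constant, $|f|\le E_0$. Choosing $c$ small forces $n$ to be large.

Take alternation points $x_0<\dots<x_{K+1}$ of the best approximation of degree at most $K$. The weights of their divided difference alternate in sign and annihilate all polynomials of degree at most $K$. We scale them to a vector $g$ with

$$\sum_k|g_k|=2,\qquad\sum_kg_kf(x_k)=2E_K .$$

Its positive and negative parts $g^\pm$ satisfy the hypothesis of Lemma 6.1.

Put $L=\lfloor n/16\rfloor\ge n/20$. Start from a list with $m_k=\lceil2L|g_k|+4\log n\rceil$ copies of $x_k$, padded with zeros. This is possible because

$$\sum_km_k\le4L+(K+2)(1+4\log n)\le N.$$

Draw $L$ independent indices $k_i$. For each, replace one copy of $x_{k_i}$ by zero, if any is left. Our two random matrices are $\tilde A_\Lambda$ for the resulting list $\Lambda$, with all draws from $g^+$ or all draws from $g^-$.

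Suppose more generally that each draw comes from either of the two laws. The number $\xi_k$ of draws equal to $k$ satisfies

$$\Pr(\xi_k\ge m_k)\le e^{-m_k}\langle e^{\xi_k}\rangle\le e^{-m_k+(e-1)L|g_k|}\le n^{-4}.$$

So the probability that some point is exhausted is at most $n^{-3}$.

Now change the draws from $g^+$ to $g^-$ one at a time, conditioning on all the others. Unless those exhaust a point, Lemma 6.1 shows that the change leaves the transcript distribution unaltered. The two final transcript distributions thus have total variation distance at most $Ln^{-3}\le n^{-2}$.

When no point is exhausted,

$$\tau=\text{const}-\frac2n\sum_{i=1}^L\big(f(x_{k_i})-f(0)\big), \tag{22}$$

and otherwise (22) is wrong by at most $E_0/4$. The two means of $\tau$ therefore differ by at least

$$4LE_K/n-E_0n^{-3}\ge E_K/5-E_0n^{-3}.$$

We may clip $\hat\tau$ to $[-E_0,E_0]$, after which its two means differ by at most $2E_0n^{-2}$. This proves (21).

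By (22), the variances of $\tau$ are $O(E_0^2/n)$. The last assertion now follows from Lemma 2.1. □

## 7. The error estimate

We can now justify (3).

**THEOREM 7.1.** *There is an absolute $c>0$ such that, for every continuous $f$ and all $n\ge2$, $K\ge1$ with $K\log n\le cn$,*

$$e_n(K)\ge c\Big(E_K+\frac{\gamma_K}{\sqrt{nK}}\Big),\qquad e_n(6K)\le E_K+3(1+\log_2K)\frac{\gamma_K}{\sqrt{nK}}. \tag{23}$$

*Proof.* The upper bound follows from Proposition 3.1.

Let $q$ be the best approximation to $f$ of degree at most $K$, and mark the quantities belonging to $q$ with a prime. Then

$$e_n'(K)\le e_n(K)+E_K,\qquad\gamma_K'\ge\gamma_K-\sqrt K\,E_K. \tag{24}$$

Suppose $q$ is not constant. Let $d<K$ attain $\gamma'_K$, and put $\delta=1/(d+1)$. Jackson's theorem gives $\omega'(\delta)/\sqrt\delta\ge c\gamma_K'$. Since $E_j'=0$ for $j\ge K$, (5) gives $D'^2\le2\gamma_K'^2(1+\log K)$.

Hence (20) holds for $q$ if the constant in $K\log n\le cn$ is small enough. Theorem 5.2 and Markov's inequality give $e_n'(K)\ge c\gamma'_K/\sqrt{nK}$, which is trivially true for constant $q$ as well. Together with (24) and (21), this yields

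$$E_K+\frac{\gamma_K}{\sqrt{nK}}\le C\big(e_n(K)+E_K\big)\le C'\big(e_n(K)+E_0/n^2\big).$$

Finally, $E_0/n^2\le n^{-1}\gamma_K/\sqrt{nK}$. Since the hypothesis forces $n$ to be large, this term can be absorbed on the left. □

By (9), the logarithm in (23) disappears whenever the sum $\Gamma_K$ is at most a constant times its largest term.

## 8. Evaluating the merit functions

Let $0<t\le1$ and $h=\sqrt t$. The determinant in (1) corresponds to $f(\lambda)=\log(\lambda+t)$, which we call the case $r=s=0$. For $r+s>0$, the trace (2) corresponds to

$$f(\lambda)=\psi(\lambda/t),\qquad\psi(x)=x^r(1+x)^{-r-s}.$$

In this section constants may depend on $r$ and $s$, but not on $t$. We use the classical direct and inverse theorems of approximation theory; see DEVORE & LORENTZ [5] and LORENTZ [13].

**LEMMA 8.1.** *(i) If $r$ is an integer, then $E_d\ge ce^{-Cdh}$ for all $d$, and $E_d\le Ce^{-cdh}$ for $d\ge1/h$.*

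*(ii) If $r$ is not an integer, then $c(1+dh)^{-2r}\le E_d\le C(1+dh)^{-2r}$ for all $d$.*

*(iii) We have $\omega(h)\ge c$. Unless $0<r\le1/4$, we also have $D^2\le C/h$ and $\Gamma_K\le Ch^{-1/2}$.*

*Proof.* At $\theta=h$, the argument $x=\sin^2(\theta/2)/h^2$ lies in $[1/5,1/4]$. Comparison with $\theta=0$ gives $\omega(h)\ge c$ in every case.

*The logarithm.* Put $\rho=e^{-2\operatorname{arsinh}h}$, so that $e^{-2h}\le\rho\le e^{-h}$. Then $\sin^2(\theta/2)+t=|1-\rho e^{i\theta}|^2/(4\rho)$, and $c_j=-2\rho^j/j$ for $j\ge1$. For $d\ge1$ we obtain

$$E_d\le\sum_{j>d}|c_j|\le\frac{2e^{-dh}}{dh},\qquad\Gamma_K\le C\sum_j\frac{\rho^j}{\sqrt j}\le Ch^{-1/2},\qquad D^2=4\log\frac1{1-\rho^2}\le\frac2h .$$

The de la Vallée Poussin mean of order $d$ approximates $F$ within $4E_d$. Its multipliers lie in $[0,1]$ and vanish for $j\ge2d$. Evaluating its error at $\theta=0$ gives $4E_d\ge\sum_{2d\le j<4d}|c_j|\ge e^{-8dh}$.

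*Integral $r$, with $r+s>0$.* In the strip $|\operatorname{Im}\theta|\le h$ we have $\operatorname{Re}(1+x)\ge0.7$, so $F$ is analytic and bounded there. The Jackson–Favard inequality and Cauchy's estimate give $E_d\le Ck!/((d+1)h)^k$ for every $k\ge0$. The choice $k=\lfloor dh/e\rfloor$ gives $E_d\le Ce^{-cdh}$ for all $d$. With (5), this also proves (iii).

For the lower bound, write $\psi(x)=\sum_{i=0}^r\binom ri(-1)^i(1+x)^{-s-i}$. In the $k$th derivative on $[0,1]$, the terms with $i<r$ are $O(1/k)$ times the last one. Hence $|\psi^{(k)}|\ge k!\,3^{-k}$ on $[0,1]$ for $k\ge k_0$, where we may take $k_0\ge2$. The $k$th forward difference of $f$ at zero, with step $t/k$, therefore has modulus at least $9^{-k}$.

The best approximation $q$ of degree at most $d$ is bounded by 2. V. Markov's inequality gives $\|q^{(k)}\|_\infty\le2(2d^2)^k/k!$. So the same difference of $q$ has modulus at most $2(2ed^2h^2/k^2)^k$, which is at most $2\cdot18^{-k}$ for $k=k_0+\lceil10dh\rceil$. Thus $2^kE_d\ge9^{-k}/2$, and (i) follows.

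*Nonintegral $r$.* Fix an integer $k>2r$. For $0<\theta\le\pi$, put $m=\min(\theta,h)$. In the disk of radius $m/2$ about $\theta$, the function $F$ is analytic and bounded by $C(m/h)^{2r}$. Hence $|F^{(k)}(\theta)|\le Cm^{2r-k}h^{-2r}$.

Consider a $k$th difference with step at most $\delta\le h$. If its nodes come within $\delta$ of $2\pi\mathbb Z$, bound it by the function values; otherwise use the derivative. The $k$th modulus of smoothness thus satisfies $\omega_k(\delta)\le C(\delta/h)^{2r}$. Jackson's theorem gives the upper bound in (ii), which implies (iii) for $r>1/4$.

As $\delta/h\to0$, the functions $(h/\delta)^{2r}F(\delta x)$ converge locally uniformly to $|x/2|^{2r}$, uniformly in $h$. The limit is not a polynomial, so $\omega_k(\delta)\ge c(\delta/h)^{2r}$ when $\delta/h$ is small.

Let $d\ge1/h$, and let $L$ be a large integer. The inverse theorem and the upper bound just proved give

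$$c(Ldh)^{-2r}\le\omega_k\Big(\frac1{Ld}\Big)\le\frac C{(Ld)^k}\sum_{j\le Ld}(j+1)^{k-1}E_j\le CL^{-k}(dh)^{-2r}+CE_d .$$

Since $k>2r$, a sufficiently large fixed $L$ gives the lower bound in (ii). Smaller $d$ are covered by monotonicity. □

Let $K_{rs}(t,\epsilon)$ be the least $K\ge1$ for which an $\epsilon$-accurate algorithm with $K$ products exists in every dimension.

**THEOREM 8.2.** *Fix $r,s\ge0$. There is $\epsilon_0>0$ such that, uniformly for $0<t\le1$ and $0<\epsilon\le\epsilon_0$,*

$$K_{rs}(t,\epsilon)=\begin{cases}\Theta\big(t^{-1/4}\epsilon^{-1}+t^{-1/2}\log\epsilon^{-1}\big)&\text{if }r\text{ is an integer},\\[1mm]\Theta\big(t^{-1/4}\epsilon^{-1}+t^{-1/2}\epsilon^{-1/(2r)}\big)&\text{otherwise.}\end{cases} \tag{25}$$

*Proof.* For the upper bound, take $K$ to be a large multiple of the expression in (25). If $n\le K$, read the matrix column by column. Otherwise (9) gives a mean error of at most $E_K+3\Gamma_K/K$ from $6K$ products.

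By Lemma 8.1 this is at most $\epsilon/3$. In the exceptional range $0<r\le1/4$, use $\Gamma_K\le C\sqrt K$ and the fact that $K$ is then at least a large multiple of $\epsilon^{-2}$. Markov's inequality gives $\epsilon$-accuracy.

For the lower bound, let $K=K_{rs}(t,\epsilon)$. Theorem 6.2 implies $E_K\le25\epsilon$. By Lemma 8.1, this gives the second term of (25) and, if $\epsilon_0$ is small, also $K\ge1/h$. For $0<r\le1/4$ the second term dominates the first, and we are done.

In the remaining cases, apply Theorem 5.2 with $\delta=h$ and $n=LK$, where $L$ is a large integer constant. Condition (20) holds by Lemma 8.1(iii). Hence $\epsilon\ge c/(K\sqrt h)$, which gives the first term. □

**Positive definite matrices.** To obtain (4), put $t=1/(\kappa-1)$ and $B=I+A^*A/t$. A product with $B$ costs two products with $A$ or $A^*$, so the lower bound carries over. The upper bound carries over because the estimator either reads the matrix or evaluates quadratic forms in polynomials of $B$.

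**Consequences for parameter choice.** Conjugate gradients compute the first term of (1) within $\epsilon$ from $O(t^{-1/2}\log\epsilon^{-1})$ products. Conversely, this term becomes a known constant if we append a known $1\times1$ block to $A$ and take for $y$ the corresponding unit vector. The first line of (25) is therefore the cost of one value of the GML merit function.

For the other members of the family, (25) answers the counterpart of the question in [16] for normalized traces and methods that use only products. Neither $r+s>1$ nor a nonintegral $s$ changes the order of the cost. A nonintegral $r$ replaces the logarithm by a power of $1/\epsilon$, and no algorithm avoids this. The merit function $f_{rs}$ contains the logarithm of (2), so it requires relative accuracy of the trace. Our lower bounds apply to relative accuracy too, since $0\le f\le1$. The upper bounds transfer where the normalized trace is bounded away from zero.

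**Limitations.** The results concern values of merit functions in the worst case. They do not cover algorithms that exploit a sparsity pattern, and finding a statistically adequate minimizer may be cheaper than computing accurate values. For general $f$, the logarithmic gap in (23) and the range $cn/\log n<K<n$ remain open.

## REFERENCES

[1] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, Proc. COLT 2020; arXiv:1911.02212.

[2] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955 (2026).

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM 71 (2024).

[4] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842 (2026).

[5] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, Berlin 1993.

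[6] Y. V. Fyodorov and B. A. Khoruzhenko, *On absolute moments of characteristic polynomials of a certain class of complex random matrices*, Comm. Math. Phys. 273 (2007), pp. 561–599.

[7] D. A. Girard, *A fast 'Monte-Carlo cross-validation' procedure for large least squares problems with noisy data*, Numer. Math. 56 (1989), pp. 1–23.

[8] E. Hallman and D. Troester, *A multilevel approach to stochastic trace estimation*, Linear Algebra Appl. 638 (2022), pp. 125–149.

[9] I. Han, D. Malioutov and J. Shin, *Large-scale log-determinant computation through stochastic Chebyshev expansions*, Proc. ICML 2015, pp. 908–917.

[10] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*, Amer. Math. Soc., Providence 2009.

[11] M. F. Hutchinson, *A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines*, Comm. Statist. Simulation Comput. 18 (1989), pp. 1059–1076.

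[12] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999), pp. 221–253.

[13] G. G. Lorentz, *Approximation of Functions*, 2nd ed., Chelsea, New York 1986.

[14] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford Univ. Press, Oxford 1995.

[15] R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, Proc. SOSA 2021, pp. 142–155.

[16] A. Neumaier, *Solving ill-conditioned and singular linear systems: A tutorial on regularization*, SIAM Review 40 (1998), pp. 636–666.

[17] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, Amsterdam 1970.

[18] S. Ubaru, J. Chen and Y. Saad, *Fast estimation of $\operatorname{tr}(f(A))$ via stochastic Lanczos quadrature*, SIAM J. Matrix Anal. Appl. 38 (2017), pp. 1075–1099.
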